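# A Short Proof of Strong Convergence for an Equilibrium and Constrained Convex Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazdi, Shabani and Hashemi Sababe proved that a viscosity-type algorithm in Hilbert space converges strongly to a common solution, assumed to exist, of a monotone equilibrium problem and a convex minimization problem with Lipschitz gradient. We give a shorter proof by studying one weighted mean of the iterates. It uses neither asymptotic regularity nor the demiclosedness principle. The assumptions on the viscosity parameters are unchanged, and for the other three parameter sequences bounded variation is relaxed to convergence.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Key words and phrases:* Equilibrium problem, convex minimization, nonexpansive mapping, weighted mean, strong convergence.

## 1. Introduction

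This paper concerns two problems posed on a nonempty closed convex subset $C$ of a real Hilbert space $H$. The equilibrium problem for $\phi:C\times C\to\mathbb R$ asks for $u\in C$ with

$$\phi(u,y)\ge 0,\quad y\in C. \tag{1.1}$$

The minimization problem for a convex function $g:C\to\mathbb R$ is

$$\min_{x\in C} g(x). \tag{1.2}$$

Write $EP(\phi)$ and $U$ for their solution sets. The aim is to approximate a point of $S:=U\cap EP(\phi)$ in norm.

Algorithms for this purpose descend from Halpern's iteration [9], through Moudafi's viscosity method [12] and Yamada's hybrid steepest descent method [20]. In 2010, Tian [15] combined the last two. In 2012, Tian and Liu [16] treated (1.1) and (1.2) together, using Xu's description [19] of the gradient-projection step as an averaged mapping. In 2022, Yazdi, Shabani and Hashemi Sababe [21, Theorem 3.3] proved strong convergence of the scheme

$$\begin{cases}u_n=Q_{r_n}x_n,\\ y_n=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nu_n\big),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n,\qquad n\ge1.\end{cases}\tag{1.3}$$

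Here $Q_r$ is the resolvent of $\phi$, $T_n$ is an over-relaxed gradient-projection step with stepsize $\lambda_n$, $f$ is a contraction, and $F$ is Lipschitz and strongly monotone.

Their proof follows the route of Wittmann [17] and Xu [18]. One compares consecutive steps to get $x_{n+1}-x_n\to0$, deduces that several residuals vanish, and then locates the weak cluster points of the iterates. The comparison is what requires $\{\beta_n\}$, $\{r_n\}$ and $\{\lambda_n\}$ to have bounded variation. Summable variation is also assumed in the general results on sequences of nonexpansive mappings in [2], [1, Theorem 3.3] and [6, Theorem 1]. For uniformly averaged mappings, Maingé's technique [11] avoids the comparison. That shortcut does not cover the full theorem of [21], where $T_n$ may tend to a reflection (see Section 4).

In this paper we locate the weak cluster points of a *weighted mean* of the iterates instead. The mean appears as soon as the basic estimate for the distance to the solution is summed. Its cluster points are found by expanding one square. That device comes from the nonlinear ergodic theorems of Baillon [3] and of Brézis and Browder [7], and the property of the weights it needs is Lorentz's strong regularity [10]. Shioji and Takahashi [14] used means, in the form of Banach limits, for Halpern's iteration, but together with asymptotic regularity. Our contribution is to let the mean replace asymptotic regularity, which we have not seen done before. This proves the whole of [21, Theorem 3.3], with bounded variation of $\{\beta_n\}$, $\{r_n\}$ and $\{\lambda_n\}$ weakened to convergence.

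## 2. Preliminaries

For a nonempty closed convex set $K\subset H$, the projection $P_Kx$ is the unique $z\in K$ with

$$\langle x-z,y-z\rangle\le0,\quad y\in K. \tag{2.1}$$

It is firmly nonexpansive: $\|P_Kx-P_Ky\|^2\le\langle x-y,P_Kx-P_Ky\rangle$.

The bifunction $\phi$ is subject to the usual conditions:

- $(A_1)$ $\phi(x,x)=0$ for $x\in C$;
- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for $x,y,z\in C$;
- $(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

By [5, 8], for each $r>0$ and $x\in H$ there is exactly one point $u=Q_rx\in C$ such that

$$\phi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0,\quad y\in C. \tag{2.2}$$

Moreover, the fixed point set $Fix(Q_r)$ equals $EP(\phi)$ and is closed and convex. The following estimates are standard (compare [8] and [21, Lemma 3.5]).

**Lemma 2.1.** *Let $u=Q_rx$ and $u'=Q_{r'}x'$, where $x,x'\in H$ and $r,r'>0$. Then*

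(i) $\|u-u'\|\le\|x-x'\|+|1-r/r'|\,\|x'-u'\|$;

(ii) $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$ *for $p\in EP(\phi)$.*

*Proof.* Test (2.2) for $u$ at $u'$ and for $u'$ at $u$, and add. By $(A_2)$ we get $\langle u-u',\,x-u-\frac r{r'}(x'-u')\rangle\ge0$, that is,

$$\|u-u'\|^2\le\big\langle u-u',\;x-x'+(1-r/r')(x'-u')\big\rangle .$$

This gives (i). For $x'=u'=p$ it reads $\langle x-u,u-p\rangle\ge0$, which gives (ii). □

We also need the Baillon–Haddad theorem [4], in the following form.

**Proposition 2.2.** ([13, Theorem 3.1]) *Let $\psi$ be a differentiable convex function with $L$-Lipschitz gradient on an open convex subset $\Omega$ of a Hilbert space. Then*

$$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le L\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle,\quad x,y\in\Omega .$$

## 3. The Iterative Scheme

From now on, $g:C\to\mathbb R$ is convex and continuously differentiable, and $\nabla g$ is $L$-Lipschitz with $L\ge0$. We read $2/L$ as $\infty$ when $L=0$. For $\lambda>0$ define, on $C$,

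$$W_\lambda:=P_C(I-\lambda\nabla g),\qquad R_\lambda:=I-\frac4{2+\lambda L}(I-W_\lambda). \tag{3.1}$$

Equivalently, $W_\lambda=sI+(1-s)R_\lambda$ with $s=(2-\lambda L)/4$, so the mapping $T_n$ of [21] is $R_{\lambda_n}$. For fixed $x$, the point $R_\lambda x$ is continuous in $\lambda$. By (2.1) and the first-order optimality condition, $Fix(W_\lambda)=U$.

The next two lemmas are essentially known, from [19] and [20] respectively. We include their proofs.

**Lemma 3.1.** *If $\lambda>0$ and $\lambda L\le2$, then $R_\lambda:C\to H$ is nonexpansive and $Fix(R_\lambda)=Fix(P_CR_\lambda)=U$.*

*Proof.* Put $\rho=4/(2+\lambda L)$. For $x,y\in C$, let $b=W_\lambda x-W_\lambda y$ and $d=x-y-b$. Let $K$ be the convex hull of $x,y,W_\lambda x,W_\lambda y$. Let $G$ be the orthogonal projection of $\nabla g(x)-\nabla g(y)$ onto $\operatorname{span}(K-K)$, a subspace containing $b$ and $d$.

Proposition 2.2 on the relative interior of $K$, followed by continuity, gives $\|G\|^2\le L\langle G,x-y\rangle$. For $L>0$ it follows that

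$$\langle G,b\rangle\ge\frac1L\|G\|^2-\|G\|\|d\|\ge-\frac L4\|d\|^2 .$$

For $L=0$ the resulting bound holds because $G=0$. Firm nonexpansiveness of $P_C$ gives $\langle d,b\rangle\ge\lambda\langle G,b\rangle$. Since $R_\lambda x-R_\lambda y=x-y-\rho d$, we obtain

$$\|x-y\|^2-\|R_\lambda x-R_\lambda y\|^2=2\rho\langle b+d,d\rangle-\rho^2\|d\|^2\ge\rho\Big(2-\frac{\lambda L}2-\rho\Big)\|d\|^2 .$$

The last bracket equals $\lambda L(2-\lambda L)/(4+2\lambda L)\ge0$, so $R_\lambda$ is nonexpansive.

Clearly $U=Fix(R_\lambda)\subset Fix(P_CR_\lambda)$. If $v=P_CR_\lambda v$, then (2.1) gives $0\ge\langle R_\lambda v-v,W_\lambda v-v\rangle=\rho\|W_\lambda v-v\|^2$, so $v\in U$. □

**Lemma 3.2.** *Let $D\subset H$, and let $F:D\to H$ be $\alpha$-Lipschitz and $\eta$-strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$, where $\alpha,\eta>0$. Let $0<\mu<2\eta/\alpha^2$ and $\xi=1-\sqrt{1-\mu(2\eta-\mu\alpha^2)}\in(0,1]$. Then $I-t\mu F$ is $(1-t\xi)$-Lipschitz for $t\in[0,1]$.*

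*Proof.* Expanding the square gives

$$\|x-y-\mu(Fx-Fy)\|^2\le(1-2\mu\eta+\mu^2\alpha^2)\|x-y\|^2=(1-\xi)^2\|x-y\|^2 .$$

Now write $I-t\mu F=(1-t)I+t(I-\mu F)$. □

The mapping $R_\lambda$ need not send $C$ into $C$. For example, $C=[0,\infty)$, $g(x)=x^2/2$ and $L=1$ give $R_1x=-x/3$. In [21], where $f$ and $F$ are given on $C$, it is therefore tacitly assumed that (1.3) is defined. We allow $f$ and $F$ any common domain $D\supset C$. The choice $D=C$ covers [21], and for $D=H$ the scheme is always defined.

**Theorem 3.3.** *Let $\phi$ satisfy $(A_1)$–$(A_4)$, let $g$ be as above, and suppose $S=U\cap EP(\phi)\ne\emptyset$. Let $C\subset D\subset H$, and let $F,\mu,\xi$ be as in Lemma 3.2. Let $f:D\to H$ be $\kappa$-Lipschitz with $\kappa\in[0,1)$, and let $\gamma>0$ satisfy $\gamma\kappa<\xi$. Assume:*

- $(C_1)$ *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- $(C_2)$ *$\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$;*
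- $(C_3)$ *$\beta_n\in[0,1]$ and $\beta_n\to0$;*
- $(C_4)$ *$r_n>0$ and $r_n\to r\in(0,\infty)$;*
- $(C_5)$ *$0<\lambda_n<2/L$ and $\lambda_n\to\lambda\in(0,\infty)$.*

*Put $T_n=R_{\lambda_n}$. Let $x_1\in C$, and let $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ satisfy (1.3), so that in particular $x_n,T_nu_n\in D$. Then $\{x_n\}$ and $\{u_n\}$ converge in norm to the unique $q\in S$ satisfying*

$$\langle(\mu F-\gamma f)q,\,q-p\rangle\le0,\quad p\in S, \tag{3.2}$$

*or equivalently $q=P_S(I-\mu F+\gamma f)q$.*

A real sequence of bounded variation converges. Hence conditions $(B_1)$–$(B_5)$ of [21] imply $(C_1)$–$(C_5)$, and Theorem 3.3 contains [21, Theorem 3.3].

The proof uses one fact about real sequences. It is the only place where $(C_2)$ enters.

**Lemma 3.4.** *Assume $(C_1)$ and $(C_2)$, let $0<c<1$, and define*

$$A_0=1,\qquad A_n=\frac{A_{n-1}}{1-c\alpha_n},\qquad a_n=A_n-A_{n-1}=c\alpha_nA_n .$$

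*Then $A_n\uparrow\infty$. If $\{h_k\}$ is a bounded real sequence and $\varepsilon_k\to0$, then*

$$\sum_{k=1}^na_k(h_k-h_{k+1}+\varepsilon_k)=o(A_n).$$

*Proof.* We have $a_n\ge c\alpha_n\ge0$, so $A_n\uparrow\infty$. Since $\sum_{k\le n}a_k=A_n-1$,

$$\sum_{k=1}^na_k\delta_k=o(A_n)\quad\text{whenever }\delta_k\to0. \tag{3.3}$$

This handles $\varepsilon_k$. Summation by parts bounds the absolute value of the remaining sum by

$$\sup_k|h_k|\,\Big(a_1+a_n+\sum_{k=2}^n|a_k-a_{k-1}|\Big).$$

Here $a_1+a_n=o(A_n)$, and

$$|a_k-a_{k-1}|\le c\alpha_{k-1}a_k+c|\alpha_k-\alpha_{k-1}|A_k .$$

The first term sums to $o(A_n)$ by (3.3). Under the first alternative in $(C_2)$, so does the second, by dominated convergence: $A_k/A_n\le1$ for $k\le n$, and $A_k/A_n\to0$ for fixed $k$. Under the second alternative, the second term equals $|1-\alpha_{k-1}/\alpha_k|\,a_k$ for large $k$, and (3.3) applies again. □

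*Proof of Theorem 3.3.* Fix $c$ with $0<c<\xi-\gamma\kappa$. Then $c<1$, and we take $A_n,a_n$ from Lemma 3.4. The set $S$ is closed and convex, and by Lemma 3.2 the mapping $P_S(I-\mu F+\gamma f)$ is a $(1-c)$-contraction of $S$. By (2.1), its fixed point $q$ is the unique solution of (3.2). Put

$$w=\gamma f(q)-\mu Fq,\qquad z_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nu_n .$$

Thus $y_n=P_Cz_n$, and $\langle w,p-q\rangle\le0$ for $p\in S$.

**Step 1. The error is controlled by a mean.** Lemmas 2.1(ii) and 3.1 give

$$\|T_nu_n-q\|\le\|u_n-q\|\le\|x_n-q\|,\qquad \|T_ny_n-q\|\le\|y_n-q\|,$$

and hence $\|x_{n+1}-q\|\le\|y_n-q\|$. By Lemma 3.2, the vector

$$z_n-q-\alpha_nw=\alpha_n\gamma\big(f(x_n)-f(q)\big)+(I-\alpha_n\mu F)T_nu_n-(I-\alpha_n\mu F)q$$

has norm at most $(1-c\alpha_n)\|x_n-q\|$. Since $P_C$ is firmly nonexpansive,

$$\|y_n-q\|^2\le\langle z_n-q,y_n-q\rangle\le(1-c\alpha_n)\|x_n-q\|\|y_n-q\|+\alpha_n\langle w,y_n-q\rangle. \tag{3.4}$$

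In particular, $\|y_n-q\|\le(1-c\alpha_n)\|x_n-q\|+\alpha_n\|w\|$. By induction, $x_n$, $y_n$, $T_nu_n$ and $T_ny_n$ stay within distance $\max\{\|x_1-q\|,\|w\|/c\}$ of $q$. As $f,F$ are Lipschitz and $\alpha_n,\beta_n\to0$, the definitions give

$$z_n-T_nu_n\to0,\qquad x_{n+1}-y_n\to0. \tag{3.5}$$

Applying $2st\le s^2+t^2$ in (3.4), we also get

$$\|x_{n+1}-q\|^2\le\|y_n-q\|^2\le(1-c\alpha_n)\|x_n-q\|^2+2\alpha_n\langle w,y_n-q\rangle .$$

After multiplication by $A_n$ this inequality telescopes, and gives

$$\|x_{n+1}-q\|^2\le\frac{\|x_1-q\|^2}{A_n}+\frac2c\langle w,m_n-q\rangle,\qquad m_n:=\frac1{A_n}\Big(q+\sum_{k=1}^na_ky_k\Big). \tag{3.6}$$

Each $m_n$ is a convex combination of $q,y_1,\dots,y_n$, so $\{m_n\}$ is a bounded sequence in $C$.

**Step 2. If a subsequence of $\{m_n\}$ converges weakly to $v$, then $v\in S$.** Put $u=Q_rv$ and $v'=P_CR_\lambda u$. By (3.5), Lemma 2.1(i), and the limits $r_k\to r$ and $T_ku\to R_\lambda u$,

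$$\|y_k-v'\|\le\|z_k-T_ku_k\|+\|u_k-u\|+\|T_ku-R_\lambda u\|\le\|x_k-v\|+o(1).$$

The sequence $h_k=\|x_k-v\|^2$ is bounded, and $\|y_k-v\|^2=h_{k+1}+o(1)$ by (3.5). Therefore

$$\|v-v'\|^2+2\langle y_k-v,v-v'\rangle=\|y_k-v'\|^2-\|y_k-v\|^2\le h_k-h_{k+1}+o(1).$$

Multiply by $a_k/A_n$ and sum over $k\le n$. The weight $1/A_n$ of $q$ in $m_n$ tends to zero, so Lemma 3.4 yields

$$\|v-v'\|^2+2\langle m_n-v,v-v'\rangle\le o(1).$$

The inner product tends to zero along the subsequence. Hence $v=v'=P_CR_\lambda u$.

Since $\lambda L\le2$, Lemmas 3.1 and 2.1(ii) now give

$$\|v-q\|^2\le\|u-q\|^2\le\|v-q\|^2-\|v-u\|^2 .$$

Thus $u=v$, and so $v\in Fix(Q_r)\cap Fix(P_CR_\lambda)=S$.

**Step 3. Strong convergence.** Choose a weakly convergent subsequence of $\{m_n\}$ along which $\langle w,m_n-q\rangle$ tends to its upper limit. Its weak limit $v$ lies in $S$ by Step 2, so that upper limit is $\langle w,v-q\rangle\le0$. By (3.6), $x_n\to q$. Finally, $\|u_n-q\|\le\|x_n-q\|\to0$. □

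**Remark 3.5.** Lemmas 2.1, 3.1 and 3.2 are background facts whose counterparts are also used in [21], and Step 1 does the work of Steps 1 and 5 there. Lemma 3.4 and Step 2 replace all of the following parts of [21]:

- the uniform bound on $T_{n+1}-T_n$ and the proof that $x_{n+1}-x_n\to0$;
- the proofs that $x_n-y_n$, $x_n-u_n$ and $x_n-W_{\lambda_n}x_n$ tend to zero;
- the demiclosedness principle and the separate limiting argument for $\phi$;
- both applications of the lemma on recursive inequalities.

**Remark 3.6.** Consecutive operators are never compared, which is why convergence of their parameters suffices. For instance, $r_n=2+(-1)^n/n$ satisfies $(C_4)$ but does not have bounded variation.

## 4. Numerical Test

The following example can be solved exactly. It illustrates Theorem 3.3 when $\lambda_n\to2/L$ and shows that $(C_2)$ cannot be omitted.

**Example 4.1.** Let $H=C=D=\mathbb R$, $\phi=0$, $g(x)=x^2/2$ and $L=1$, so that $Q_r=I$ and $S=\{0\}$. Take $F=I$, $f\equiv1$, $\mu=\gamma=1$, $\beta_n=0$, $r_n=1$ and $\lambda_n=(4n+2)/(2n+3)$. Then $\lambda_n\uparrow2$ and $T_nx=-\frac n{n+1}x$. Starting from $x_1=1$, the scheme becomes

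$$x_{n+1}=\alpha_n-(1-\alpha_n)\frac n{n+1}\,x_n. \tag{4.1}$$

(a) Let $\alpha_n=1/(n+1)$. All hypotheses of Theorem 3.3 hold. Here (4.1) reads $(n+1)^2x_{n+1}=n+1-n^2x_n$, so $x_n=\lceil n/2\rceil/n^2\to0$.

(b) Let $\alpha_{2j-1}=0$ and $\alpha_{2j}=1/(j+1)$. Every hypothesis except $(C_2)$ holds, and $\{\beta_n\}$, $\{r_n\}$, $\{\lambda_n\}$ even have bounded variation. Induction gives $x_{2j-1}=j/(2j-1)$ and $x_{2j}=-1/2$, so $\{x_n\}$ diverges.

Table 1: Exact values of $x_n$ in Example 4.1

| $n$ | 1 | 2 | 3 | 4 | 99 | 100 |
|---|---|---|---|---|---|---|
| (a) | $1$ | $1/4$ | $2/9$ | $1/8$ | $50/9801$ | $1/200$ |
| (b) | $1$ | $-1/2$ | $2/3$ | $-1/2$ | $50/99$ | $-1/2$ |

By (b), an argument that asks only $(C_1)$ of $\{\alpha_n\}$, as the usual argument for uniformly averaged mappings does, cannot prove [21, Theorem 3.3] over its whole range of stepsizes.
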